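# A SHORT PROOF OF A CORRECTED COMPLEXITY THEOREM FOR AN ANALYTIC CENTER ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raupp and Sosa (2006) gave an explicit iteration threshold at which their analytic center cutting plane algorithm should find an $\epsilon$-solution of an equilibrium problem with bifunction $f$. We show by a planar example that their theorem is false as printed. We then give a short, self-contained proof of a corrected version, with the same algorithm and the same threshold. It assumes two conditions that their argument uses tacitly: the subgradient bound $L$ holds at all iterates, and the feasible set lies at distance at least $\epsilon/L$ from the boundary of the unit cube. At the threshold, every Minty solution $x^*$ satisfies $f(x^j,x^*)>-\epsilon$ for some iterate $x^j$. For monotone $f$, a convex combination of the iterates is an $\epsilon$-solution, and for convex minimization an iterate is one. The proof works directly with approximate centers, by applying $\ln t\le t-1$ to square roots of slack ratios.

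**Keywords.** Equilibrium problems, analytic center cutting plane algorithm, complexity.

**Mathematics Subject Classification.** 90C25, 90C51.

## 1. INTRODUCTION

We consider the equilibrium problem of Blum and Oettli [2],

$$(EP)\qquad \text{find } \bar x\in K \ \text{ such that } \ f(\bar x,y)\ge 0\quad \forall y\in K. \tag{1}$$

Here $K\subset[0,1]^n$ is nonempty, compact and convex, and $f:[0,1]^n\times[0,1]^n\to\mathbb R$ has three properties:

- **P1.** $f$ vanishes on the diagonal;
- **P2.** $f$ is convex and lower semicontinuous in its second argument;
- **P3.** $f$ is upper semicontinuous in its first argument.

Raupp and Sosa [11] approach EP through the set of Minty solutions

$$S=\{x\in K: f(y,x)\le 0\ \ \forall y\in K\},$$

which they assume to be nonempty. Their algorithm localizes $S$ by shallow cuts near $\eta$-approximate analytic centers $x^0,x^1,\dots$, where $0<\eta<1$. Let $L$ bound the subgradients of $f(x,\cdot)$ at $x$ for $x\in K$, and put $\delta=\epsilon/L$. Their main result [11, Thm. 4.7] asserts that an $\epsilon$-solution (Definition 3.1 below) has been found once the algorithm stops or $k$ satisfies

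$$\frac{\delta^2}{n}\ \ge\ \frac{\frac12+2n\ln\left(1+\frac{k+1}{8n^2}\right)}{2n+k+1}\,\exp\left(-2\alpha\,\frac{k+1}{2n+k+1}\right),\qquad \alpha=-\ln 4-\frac{8\eta-3}{2(1-\eta)^2}. \tag{2}$$

**This assertion is false in the stated generality.** The argument of [11] brings a cutting hyperplane close to $S$, and then concludes that an iterate is close to $S$. Proposition 4.6 shows that the last step cannot be repaired: two problems satisfying all the assumptions can give identical runs of any prescribed length and have no common $\epsilon$-solution.

We therefore prove a corrected statement, Theorem 4.4. It keeps the algorithm, the whole range of $\eta$ and the threshold (2). It makes explicit two conditions used in [11]: $L$ also bounds the oracle's answers at the iterates, and $K\subset[\delta,1-\delta]^n$. For general $f$ it gives $f(x^j,x^*)>-\epsilon$ for each $x^*\in S$ and some $j\le k$. For monotone $f$ it produces an $\epsilon$-solution.

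The estimate behind (2) goes back to Goffin, Luo and Ye [4]. The proof in [11] follows theirs and quotes three results:

- a theorem of Ye [12] on the potential of the exact center after a cut;
- a comparison between the potentials of exact and approximate centers, also from [12];
- a determinant estimate based on Nesterov [9].

Other treatments appear in Ye's book [13] and in Goffin and Vial [5, 6], who also cover deep cuts. The shortest proof we know is in the notes of Boyd, Vandenberghe and Skaf [3]. It uses a self-concordance inequality and treats only exact centers and central cuts.

Our simplification is to dispense with the first two results, and with self-concordance. Written in terms of square roots of slack ratios, the equation defining an approximate center bounds the potential by a quadratic (Lemma 2.1). This bound can be summed along the points actually computed, so exact centers never enter the proof. Inexact centering and shallow cuts need no separate treatment.

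The plan of bounding the potential from both sides is that of [4], and Lemma 4.1 is Nesterov's construction, reproved here. The inequality $\ln u\le 2(\sqrt u-1)$ is the usual means of comparing relative entropy with Hellinger distance. Quadratic bounds on logarithms are also combined with determinants in online learning [7]. Averaging the iterates of a monotone problem is an idea of Nesterov and Vial [10] and of Nemirovski, Onn and Rothblum [8]. Our counterexample is close in spirit to the lower bounds of Anagnostides *et al.* [1] for approximate Minty solutions.

Section 2 proves the inequality for approximate centers, and Section 3 collects the facts needed about EP. Section 4 contains the algorithm, the theorem and the counterexample. Section 5 discusses the two added conditions.

### 1.1. NOTATIONS

The norm $\|\cdot\|$ is Euclidean, and $\|u\|_M=\sqrt{u^TMu}$ for a positive definite matrix $M$. We write $M\succeq M'$ when $M-M'$ is positive semidefinite. The all-ones vector is $e$, and $Z$ is the diagonal matrix with diagonal $z$. The distance from $x$ to a set $X$ is $d(x,X)$.

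## 2. ANALYTIC CENTER

Let $P=\{y\in\mathbb R^n:A^Ty\le b\}$ be a bounded polyhedron, where $A$ has nonzero columns $a_1,\dots,a_m$. At an interior point $y$ the slack vector $s(y)=b-A^Ty$ is positive, and we set

$$\phi(y)=\sum_{i=1}^m\ln s_i(y),\qquad H(y)=\sum_{i=1}^m\frac{a_ia_i^T}{s_i(y)^2}.$$

An interior point $x$, with $z=s(x)$, is an *$\eta$-approximate analytic center* of $P$ if some $w\in\mathbb R^m$ satisfies

$$Aw=0,\qquad \|Zw-e\|\le\eta<1. \tag{3}$$

**Lemma 2.1.** *Let $x$ be an $\eta$-approximate analytic center of $P$, let $y$ be an interior point, and put $\xi=(3x+y)/4$. There is $r\ge0$ such that*

$$\phi(y)-\phi(x)\le 2\eta r-(1-\eta)r^2\qquad\text{and}\qquad \|y-x\|_{H(\xi)}\le 2r.$$

*Proof.* Write $s_i(y)=z_i(1+v_i)^2$ with $v_i>-1$, and put $r=\|v\|$ and $p=Zw$. Since $Aw=0$,

$$0=w^T(s(y)-z)=\sum_i p_i(2v_i+v_i^2).$$

Using $\|e-p\|\le\eta$, and hence $p_i\ge1-\eta$, we obtain

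$$\phi(y)-\phi(x)=2\sum_i\ln(1+v_i)\le 2\sum_i v_i=2\sum_i(1-p_i)v_i-\sum_i p_iv_i^2\le 2\eta r-(1-\eta)r^2 .$$

Next, $s_i(\xi)=z_i(4+2v_i+v_i^2)/4\ge z_i(2+v_i)/2$. Therefore

$$|a_i^T(y-x)|=z_i|v_i|(2+v_i)\le 2|v_i|\,s_i(\xi).$$

Dividing by $s_i(\xi)$, squaring and summing gives the second inequality. $\square$

## 3. EQUILIBRIUM PROBLEM

For $x\in\,]0,1[^n$, properties P1 and P2 ensure that

$$\Gamma(x)=\{v\in\mathbb R^n: v^T(y-x)\le f(x,y)\ \ \forall y\in[0,1]^n\}$$

is nonempty. Fix a selection $T(x)\in\Gamma(x)$, so that

$$T(x)^T(y-x)\le f(x,y)\qquad\forall y\in[0,1]^n. \tag{4}$$

In this section $K\subset\,]0,1[^n$, $S\neq\emptyset$, and $L>\sup\{\|v\|:v\in\Gamma(x),\ x\in K\}$.

**Definition 3.1.** A point $x\in[0,1]^n$ is an *$\epsilon$-solution* of EP if $T(y)^T(x-y)<\epsilon$ for all $y\in K$.

This is [11, Def. 3.6]. That definition also asks that $d(x,S)$ be bounded by some positive number, which is automatic. We call $f$ *monotone* on a set if $f(x,y)+f(y,x)\le0$ for all $x,y$ in that set.

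**Lemma 3.2.** *Let $x\in[0,1]^n$.*

a) *If $d(x,S)<\epsilon/L$, then $x$ is an $\epsilon$-solution.*

b) *If $x\in\,]0,1[^n$ and $f$ is monotone on $K\cup\{x\}$, then*

$$T(y)^T(x-y)\le -f(x,y)\le T(x)^T(x-y)\qquad\forall y\in K.$$

*Proof.* For a), take $x^*\in S$ with $\|x-x^*\|<\epsilon/L$. By (4), every $y\in K$ satisfies $T(y)^T(x-y)\le f(y,x^*)+L\|x-x^*\|<\epsilon$. For b), apply (4) at both ends of $f(y,x)\le-f(x,y)$. $\square$

## 4. ALGORITHM

The assumptions of [11] are the following.

- **A1.** $S\ne\emptyset$.
- **A2.** P1–P3 hold, and $f$ is bounded above on $K\times K$.
- **A3.** At $x\in\,]0,1[^n$, an oracle either reports that $x$ minimizes $f(x,\cdot)$ over $[0,1]^n$ or, if it does not, returns $T(x)$.
- **A4.** Any $\bar x\in K$ with $f(\bar x,x^*)=0$ for some $x^*\in S$ solves EP.

With $L$ as in Section 3 and $\delta=\epsilon/L$, we add two conditions.

- **A5.** $\|T(x^j)\|\le L$ for every iterate $x^j$.
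- **A6.** $K\subset[\delta,1-\delta]^n$.

Condition A5 holds whenever the iterates lie in $K$, which the proof of [11, Lem. 4.4] takes for granted. The margin in A6 is used, for the points of $S$, in inequality (13) of [11]. If $K\subset\,]0,1[^n$, then A6 holds for all small $\epsilon$.

We now recall the algorithm of [11]. We write $\phi_k$ and $H_k$ for the functions of Section 2 associated with the inequalities defining $P^k$.

**Algorithm**

**Step 1.** Fix $\eta\in\,]0,1[$. Let $P^0=[0,1]^n$, described by its $2n$ faces, and let $k=0$.

**Step 2.** Compute an $\eta$-approximate analytic center $x^k$ of $P^k$.

**Step 3.** Stop if $x^k$ minimizes $f(x^k,\cdot)$ over $[0,1]^n$.

**Step 4.** Put $a^k=T(x^k)/\|T(x^k)\|$ and

$$\tau_k=\|a^k\|_{H_k(x^k)^{-1}},\qquad \rho_k=\|a^k\|_{H_k(x^k)},\qquad \beta_k=\min\left\{\frac{\eta}{(1-\eta)^2}-\frac{\eta^2}{2(1-\eta)},\ \frac{1-\eta}{2\rho_k\tau_k}\right\}.$$

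Obtain $P^{k+1}$ by appending the inequality $(a^k)^T(y-x^k)\le\beta_k\tau_k$. Increase $k$ by one and go to Step 2.

**End**

If $T(x^k)=0$, then (4) and P1 make the algorithm stop, so $a^k$ is well defined. Since $\beta_k\tau_k>0$, the point $x^k$ is interior to $P^{k+1}$. About $\beta_k$ we use only

$$0<\beta_k\le\frac{\eta}{(1-\eta)^2},\qquad \beta_k\tau_k\le\frac1{\rho_k}. \tag{5}$$

The next three lemmas hold for arbitrary unit vectors $a^0,\dots,a^k$ in Step 4. Following Nesterov [9], define

$$B_k=8I+\frac1n\sum_{j<k}a^j(a^j)^T,\qquad \omega_k=\|a^k\|_{B_k^{-1}}.$$

**Lemma 4.1.** *We have $H_k(y)\succeq B_k$ at every interior point $y$ of $P^k$, and*

$$\sum_{j=0}^k\omega_j^2\le\frac98\,n^2\ln\left(1+\frac{k+1}{8n^2}\right).$$

*Proof.* The faces of the cube contribute to $H_k(y)$ a diagonal matrix with entries $y_l^{-2}+(1-y_l)^{-2}\ge8$. The same faces show that $\rho_j\ge|a^j_l|/\min\{x^j_l,1-x^j_l\}$ for each $l$. By (5), the point $x^j+\beta_j\tau_ja^j$ therefore lies in the cube. So the slack $(a^j)^T(x^j+\beta_j\tau_ja^j-y)$ of cut $j$ is at most $\sqrt n$, which proves the first claim.

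We have $\det B_{j+1}=(1+\omega_j^2/n)\det B_j$ and $\omega_j^2\le1/8$. Since $t\le\frac98\ln(1+t)$ on $[0,\frac18]$, the arithmetic–geometric mean inequality for the eigenvalues of $B_{k+1}$ gives

$$\sum_{j=0}^k\omega_j^2\le\frac{9n}8\ln\frac{\det B_{k+1}}{8^n}\le\frac{9n^2}8\ln\frac{\operatorname{tr}B_{k+1}}{8n}.$$

Finally, $\operatorname{tr}B_{k+1}=8n+(k+1)/n$. $\square$

**Lemma 4.2.** *Every interior point $y$ of $P^{k+1}$ satisfies*

$$\phi_{k+1}(y)<\phi_k(x^k)+\ln(4\omega_k/3)-\alpha.$$

*Proof.* Apply Lemma 2.1 to $P^k$, $x^k$ and $y$. By Lemma 4.1, $\|y-x^k\|_{B_k}\le2r$ and $\tau_k\le\omega_k$. By Cauchy–Schwarz, the new slack satisfies

$$\beta_k\tau_k+(a^k)^T(x^k-y)\le2\omega_k(\beta_k/2+r).$$

Using $\ln t\le t-1$, then (5), and maximizing over $r$, we get

$$\begin{aligned}\phi_{k+1}(y)-\phi_k(x^k)-\ln\omega_k&\le\ln2-1+\frac{\beta_k}2+(1+2\eta)r-(1-\eta)r^2\\&\le\ln 2-1+\frac{\eta}{2(1-\eta)^2}+\frac{(1+2\eta)^2}{4(1-\eta)}\\&=-\alpha-1-\ln2+\frac{7-11\eta-4\eta^3}{4(1-\eta)^2}.\end{aligned}$$

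With $\theta=1/(1-\eta)$, the last fraction is at most $\frac{11}4\theta-\theta^2\le\frac{121}{64}$. It remains to note that $\frac{57}{64}-\ln2<0.2<\ln\frac43$. $\square$

**Lemma 4.3.** *If $\delta>0$ and $k$ satisfy (2), then for every $y\in[\delta,1-\delta]^n$ there is $j\le k$ with $(a^j)^T(x^j-y)<\delta$.*

*Proof.* Otherwise, all $m=2n+k+1$ slacks of some $y$ in $P^{k+1}$ are at least $\delta$, so $\phi_{k+1}(y)\ge m\ln\delta$. Add the inequalities of Lemma 4.2 for the indices $0,\dots,k$, taken at the points $x^1,\dots,x^k,y$ respectively. Since $\phi_0(x^0)\le n\ln\frac14$, concavity of the logarithm gives

$$2m\ln\delta+2\alpha(k+1)<2n\ln\frac14+\sum_{j=0}^k\ln\frac{16\,\omega_j^2}9\le m\ln\frac{\frac n2+\frac{16}9\sum_{j=0}^k\omega_j^2}{m}.$$

By Lemma 4.1, the last numerator is at most $\frac n2+2n^2\ln\left(1+\frac{k+1}{8n^2}\right)$. Dividing by $m$ and exponentiating contradicts (2). $\square$

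We can now prove the corrected form of [11, Thm. 4.7].

**Theorem 4.4.** *Let $\epsilon>0$, $L>\sup\{\|v\|:v\in\Gamma(x),\ x\in K\}$ and $\delta=\epsilon/L$. Assume A1–A3, A5 and A6.*

**(1)** *If the algorithm stops at $x^k$, then $f(x^k,y)\ge0$ for all $y\in K$. Thus $x^k$ solves EP if it lies in $K$. It is an $\epsilon$-solution if $f$ is monotone on $K\cup\{x^k\}$.*

**(2)** *Suppose that the algorithm does not stop at $x^0,\dots,x^k$ and that $k$ satisfies inequality (2).*

a) *For each $x^*\in S$ there is $j\le k$ with $f(x^j,x^*)>-\epsilon$. If this $x^j$ lies in $K$, then the hyperplane $(a^j)^T(x-x^j)=0$ contains an $\epsilon$-solution at distance less than $\delta$ from $x^*$.*

b) *If $f(x,y)=h(y)-h(x)$ for some function $h$, then this $x^j$ is itself an $\epsilon$-solution.*

c) *If $f$ is monotone on $K\cup\{x^0,\dots,x^k\}$, then a convex combination of $x^0,\dots,x^k$ is an $\epsilon$-solution. Its weights solve a linear program built from the oracle's answers.*

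*Proof.* Item (1) follows from P1 and Lemma 3.2 b). For item (2), put $Q=[\delta,1-\delta]^n$, which contains $K$. Lemma 4.3 and A5 give

$$\min_{j\le k}\ T(x^j)^T(x^j-y)<\epsilon\qquad\forall y\in Q. \tag{6}$$

a) By Lemma 4.3, choose $j$ with $\gamma:=(a^j)^T(x^j-x^*)<\delta$. By (4) and A5,

$$f(x^j,x^*)\ge-\gamma\|T(x^j)\|>-\epsilon.$$

If $x^j\in K$, then $f(x^j,x^*)\le0$, so $\gamma\ge0$. The point $x^*+\gamma a^j$ lies on the hyperplane, and it lies in the cube by A6. Lemma 3.2 a) applies to it.

b) Here $x^*$ minimizes $h$ on $K$. So for $y\in K$,

$$T(y)^T(x^j-y)\le h(x^j)-h(y)\le h(x^j)-h(x^*)=-f(x^j,x^*)<\epsilon.$$

c) Let $\lambda$ range over the unit simplex of $\mathbb R^{k+1}$. Linear programming duality and (6) give

$$\min_\lambda\ \max_{y\in Q}\ \sum_j\lambda_jT(x^j)^T(x^j-y)=\max_{y\in Q}\ \min_{j\le k}\ T(x^j)^T(x^j-y)<\epsilon.$$

Since $Q$ is a box, the minimization on the left is a linear program. Take an optimal $\lambda$ and put $\hat x=\sum_j\lambda_jx^j$. By Lemma 3.2 b), every $y\in K$ satisfies

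$$T(y)^T(\hat x-y)\le\sum_j\lambda_jT(x^j)^T(x^j-y)<\epsilon.\qquad\square$$

Assumption A4 has not been used. Its role is qualitative.

**Corollary 4.5.** *Assume A1–A4, $K\subset\,]0,1[^n$ and $L<\infty$. If the algorithm never stops and all iterates lie in $K$, then the closure of the set of iterates contains a solution of EP.*

*Proof.* Fix $x^*\in S$. The iterates do not depend on $\epsilon$, and the right side of (2) tends to zero as $k\to\infty$. Applying Theorem 4.4 for all small $\epsilon$ gives $\sup_jf(x^j,x^*)\ge0$. By P3, $f(\cdot,x^*)$ attains its maximum over the closure at some $\bar x\in K$, so $f(\bar x,x^*)\ge0$. The reverse inequality holds because $x^*\in S$, and A4 applies. $\square$

Finally, we show that A1–A6 alone do not give the conclusion printed in [11].

**Proposition 4.6.** *Let $n=2$, $K=[\frac14,\frac34]^2$, $L=2$, $0<\epsilon\le\frac1{512}$, $\eta\in\,]0,1[$ and $N\in\mathbb N$. There are two bifunctions satisfying A1–A6 with the following properties.*

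a) *Run with exact centers, the algorithm produces the same points $x^0,\dots,x^N$ and receives the same answers for both, without stopping.*

b) *Each problem has a unique solution, at distance at least $\frac14$ from all these points.*

c) *None of these points is an $\epsilon$-solution of either problem, and no point of $[0,1]^2$ is an $\epsilon$-solution of both.*

*Proof.* The exact center, which maximizes $\phi$, satisfies (3) with $w=Z^{-1}e$. Consider all runs with exact centers in which each normal is $(1,0)$ or $(-1,0)$. Such a run is determined by its signs, so the points that can occur as $x^0,\dots,x^N$ form a finite set $X$. The potential separates in the two coordinates, so $X$ lies on the line $x_2=\frac12$.

Choose $c\in\,]\frac14,\frac34[$ different from the first coordinate of every point of $X$. For $t\in\{\frac14,\frac34\}$, put $x^*=(c,t)$ and

$$F_t(x)=\big(x_1-c,\ d(x,X)(x_2-t)\big),\qquad f_t(x,y)=F_t(x)^T(y-x).$$

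The map $F_t$ is continuous, $\|F_t\|\le\sqrt3<L$ on the square, and $\Gamma(x)=\{F_t(x)\}$ in its interior. Thus A2, A5 and A6 hold, and the oracle of A3 evaluates $F_t$. On $X$ we have $F_t(x)=(x_1-c,0)\ne0$, independently of $t$. Induction shows that $x^0,\dots,x^N\in X$ and proves a).

By the choice of $c$, every $x\ne x^*$ satisfies

$$-f_t(x,x^*)=(x_1-c)^2+d(x,X)(x_2-t)^2>0.$$

Hence $x^*\in S$. Since $F_t(x^*)=0$, it is also the unique solution of EP, which proves b). If $x\in K\setminus\{x^*\}$ and $y=(x+x^*)/2$, then $f_t(y,x)=-f_t(y,x^*)>0$. So $S=\{x^*\}$, and A1 and A4 follow.

If $x_2\ge\frac12$, take $t=\frac14$ and $y=(c,\frac38)$. If $x_2\le\frac12$, take $t=\frac34$ and $y=(c,\frac58)$. In both cases $y\in K$ and $d(y,X)\ge\frac18$, so $F_t(y)^T(x-y)\ge8^{-3}\ge\epsilon$. This proves c). $\square$

Taking $N$ larger than a value of $k$ that satisfies (2) refutes the printed theorem. It fails even if the output may be any point determined by the run.

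## 5. FINAL COMMENTS

The complexity estimate rests on Lemma 2.1, applied once per cut, and on one determinant computation. Turning it into an $\epsilon$-solution needs a further hypothesis, such as monotonicity. For the four model problems of [11, Lem. 4.1], the conditions used there to verify A4 already imply monotonicity on the set where they are imposed. The minimization and Nash problems have the form $h(y)-h(x)$, and the other two satisfy $f(x,y)+f(y,x)\le-\|x-y\|^2$.

Condition A6 cannot simply be deleted from Theorem 4.4. Take $n=25$, $K=[\frac14,\frac34]^n$, $f(x,y)=e^T(y-x)/10$, $L=1$, $\epsilon=\frac12$ and $\eta=\frac1{20}$. Then $\alpha>0$ and (2) holds at $k=0$. However, $x^0=e/2$ and $x^*=e/4$ give $f(x^0,x^*)=-\frac58<-\epsilon$.

Conditions A5 and A6 can be traded for a standard modification of the algorithm. Suppose that $K$ contains a ball with center $c$ and radius $R\ge\delta$. Whenever $x^j\notin K$, skip Step 3 and take for $a^j$ a unit vector with $(a^j)^T(x^j-y)\ge0$ for all $y\in K$. For $y\in K$, the ball of radius $\delta$ around $y'=y+(\delta/R)(c-y)$ lies in $K$. Thus $y'\in[\delta,1-\delta]^n$, and $(a^j)^T(x^j-y')\ge\delta$ at every modified step. If the algorithm has not stopped and $k$ satisfies (2), Lemma 4.3 applied to $y'$ gives $j\le k$ with $x^j\in K$ and

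$$T(x^j)^T(x^j-y)<\left(1+\sqrt n/R\right)\epsilon .$$

So (6) holds on $K$, using only iterates in $K$, with $\epsilon$ multiplied by $1+\sqrt n/R$.
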